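# Homotopy types of approximate solution sets for vector equilibrium problems in Hausdorff topological vector spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Liu and Huang proved that the ε-weak efficient solution set of a vector equilibrium problem is path connected under compactness, boundedness, convexity, scalar semicontinuity and strict monotonicity assumptions. We prove a converse. A space is a strong deformation retract of such a solution set, for a suitable choice of the spaces and the cone, if and only if it is nonempty, Tychonoff and path connected. With a nonseparable objective space, every closed connected manifold of dimension at least three is homeomorphic to such a solution set, whereas the circle never is. For the Lorentz cone of a separable Hilbert space, every Peano continuum occurs up to homotopy equivalence. If the feasible set is finite dimensional, the same assumptions force contractibility.

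**Keywords:** vector equilibrium problem, ε-weak efficient solution, ε-efficient solution, path connectedness, homotopy type, contractibility

## 1 Introduction

Given a set $A$ and a real function $\varphi$ on $A\times A$, the equilibrium problem of Blum and Oettli [1] asks for $x\in A$ with $\varphi(x,y)\ge0$ for every $y\in A$. In a vector equilibrium problem (VEP), the bifunction takes values in a space ordered by a cone. Vector optimization and vector variational inequalities are both of this form.

Much of the topological theory of these problems concerns connectedness of the solution sets; see Lee et al. [2], Gong [3], and Gong and Yao [4]. Chen et al. [5] treated approximate solutions in arbitrary Hausdorff topological vector spaces, assuming semicontinuity only for the linear scalarizations of the bifunction. Under strict monotonicity they obtained path connectedness [5, Theorem 5.2].

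In vector optimization, stronger conclusions are known. Luc [6, 7] proved contractibility theorems for efficient point sets. Chen and Han [8, Theorem 3.1] proved contractibility of solution sets for a class that includes cone-continuous, strictly cone-convex maps from a compact convex subset of a normed space to a Banach space. It is therefore natural to ask whether the solution sets in [5, Theorem 5.2] are contractible, or at least simply connected. We know of no earlier example that decides this.

We show that the assumptions of that theorem put no restriction on the homotopy type of a Tychonoff space beyond path connectedness (Theorem 4.1). Compactness of the solution set does not restore contractibility, since all closed connected manifolds of dimension at least three occur (Theorem 4.2). These two results use nonseparable objective spaces. With the Lorentz cone in a separable Hilbert space we still obtain the homotopy type of every Peano continuum (Theorem 4.3), even from a strictly convex vector optimization problem with lower semicontinuous scalarizations (Corollary 4.1).

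In Section 5 we show that the circle is never a solution set, and that both spaces in Theorem 4.3 must be infinite dimensional. We also show that the connectedness theorem for ε-efficient solutions [5, Theorem 5.3] needs a further assumption on the cone.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Hausdorff topological vector spaces. Let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$ and $\varepsilon\in\mathbb R$. We write $y\le y'$ when $y'-y\in C$, and put
$$C'=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\}.$$
Each $f\in C'$ satisfies $|f|\le1$ on the neighborhood $(e-C)\cap(C-e)$ of $0$, so $C'$ is weak\* compact. A functional is *strictly positive* if it is positive on $C\setminus\{0\}$.

**Definition 2.1.** For $A\subset X$ and $F:A\times A\to Y$, the sets of ε-weak efficient and ε-efficient solutions are
$$V_{\varepsilon\text{-}W}(A,F)=\{x\in A: F(x,y)+\varepsilon e\notin-\operatorname{int}C\ \text{ for all }y\in A\},$$
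$$V_{\varepsilon}(A,F)=\{x\in A: F(x,y)+\varepsilon e\notin-C\setminus\{0\}\ \text{ for all }y\in A\}.$$

**Definition 2.2.** The pair $(A,F)$ is *admissible* if $A$ is nonempty, compact and convex, and the following hold.

- (A1) $F(x,x)\ge-\varepsilon e$ for all $x\in A$.
- (A2) Each $F(\cdot,y)$ is concave for the order $\le$. Moreover, $F$ is convex-like in the second variable: for $y_1,y_2\in A$ and $t\in[0,1]$ there is $y_3\in A$ with $F(x,y_3)\le tF(x,y_1)+(1-t)F(x,y_2)$ for all $x\in A$.
- (A3) $f(F(\cdot,y))$ is upper semicontinuous for all $f\in C'$ and $y\in A$.
- (A4) $F(A\times A)$ is bounded.
- (A5) $F(x,y)+F(y,x)\in-\operatorname{int}C-2\varepsilon e$ whenever $x\ne y$.

These are the assumptions of [5, Theorem 5.2], with (A3) required for every $f\in C'$, as in the proof given there. Replacing $F$ by $F+\varepsilon e$ reduces both definitions to the case $\varepsilon=0$. Thus our theorems hold for every ε, and **we take $\varepsilon=0$ in all proofs**.

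**Lemma 2.1** ([5, Theorem 5.2 and its proof]). *Let $(A,F)$ be admissible. For each $f\in C'$ there is exactly one point $H(f)\in A$ with $f(F(H(f),y))\ge-\varepsilon$ for all $y\in A$. The map $H$ is continuous for the strong topology $\beta(Y^*,Y)$, and $V_{\varepsilon\text{-}W}(A,F)=H(C')$. In particular, this set is nonempty and path connected.*

By the definition of $H$, each fiber $H^{-1}(x)$ is convex and weak\* closed.

For a compact Hausdorff space $L$, let $P(L)$ be the compact convex set of Radon probability measures on $L$, with the weak\* topology. We regard $L$ as the subspace of Dirac measures. The integral of a bounded upper (lower) semicontinuous function is upper (lower) semicontinuous on $P(L)$. If $L$ is metrizable, take a dense sequence $(\varphi_j)$ in the unit ball of the continuous functions on $L$. Then $p\mapsto(2^{-j}\int\varphi_j\,dp)_{j\geq1}$ identifies $P(L)$ with a norm compact convex subset of the unit ball of $\ell^2$.

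For a set $\Gamma$, let $c(\Gamma)$ be the Banach space of continuous functions on the one-point compactification $\Gamma\cup\{\infty\}$ of the discrete space $\Gamma$. We order it pointwise and take $e=1$. Here $C'$ consists of the functionals $f(y)=\sum_k f_ky_k$ with $f_k\ge0$ and $\sum_k f_k=1$. We regard $\ell^2(\Gamma)$ as a subset of $c(\Gamma)$, with value $0$ at $\infty$, and denote unit coordinate vectors by $\mathbf 1_\gamma$.

## 3 Construction of the bifunctions

All our realization theorems rest on the following lemma.

**Lemma 3.1.** *Let $L$ be a compact Hausdorff space, $W\subset L$, and $A=P(L)$. Let $E$ be a Hilbert space, and let $a:A\to Y$, $u:A\to E$ and $\sigma:A\to\mathbb R$ be bounded affine maps. Put*
$$K(p,q)=a(q)-a(p)+\big(\langle u(p),u(q)\rangle-\sigma(p)\big)e,\qquad r(p)=\sigma(p)-\|u(p)\|^2.$$
*Suppose that:*

*(i) $f(K(\cdot,q))$ is upper semicontinuous for all $f\in C'$ and $q\in A$;*

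*(ii) $r\ge0$, the zero set of $r$ is $W$, and $u$ is injective on $W$;*

*(iii) for each $q\in A$ there is $b(q)\in W$ with $K(p,b(q))\le K(p,q)$ for all $p\in A$;*

*(iv) $K(w,q)\notin-C\setminus\{0\}$ for all $w\in W$ and $q\in A$.*

*Then there is $F$ such that $(A,F)$ is admissible and $V_{\varepsilon\text{-}W}(A,F)=V_\varepsilon(A,F)=W$.*

**Proof.** Let $d(p,q)\in[0,1]$ be half the total variation norm of $p-q$. It is convex and weak\* lower semicontinuous in $p$. Define
$$F(p,q)=K(p,q)+r(q)\big(1-d(p,q)\big)e .$$
Since $K(p,p)=-r(p)e$, we have $F(p,p)=0$. The map $K$ is affine in each variable, so $F$ is concave in $p$. Condition (A3) follows from (i), and (A4) is clear. Moreover,
$$F(p,q)+F(q,p)=-\Big(\|u(p)-u(q)\|^2+\big(r(p)+r(q)\big)d(p,q)\Big)e .$$
By (ii), the expression in the outer parentheses is positive when $p\ne q$. This gives (A5).

We have $F(p,q)\ge K(p,q)$, with equality when $q\in W$. For $q=tq_1+(1-t)q_2$ and every $p$, it follows that
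$$F(p,b(q))=K(p,b(q))\le K(p,q)\le tF(p,q_1)+(1-t)F(p,q_2).$$
Thus $F$ is convex-like in the second variable, and $(A,F)$ is admissible.

If $p\notin W$, then $F(p,b(p))\le K(p,p)=-r(p)e\in-\operatorname{int}C$, so $p$ is not weakly efficient. If $w\in W$ and $F(w,q)\le0$, then $K(w,q)\le F(w,q)\le0$. By (iv), $K(w,q)=0$, and hence $F(w,q)=0$ because $C$ is pointed. So $w$ is efficient. Since efficient solutions are weakly efficient, both solution sets equal $W$. □

**Definition 3.1.** An *arc decomposition* of a Tychonoff space $W$ consists of a point $o$, a bounded continuous function $h:W\to[0,\infty)$, and subsets $I_\gamma$ ($\gamma\in\Gamma$) such that:

- (a) $h(o)=0$, and the sets $\{h<\delta\}$, $\delta>0$, form a neighborhood base at $o$;
- (b) $h$ maps each $I_\gamma$ homeomorphically onto an interval $[0,l_\gamma]$ with $l_\gamma>0$;
- (c) the arcs $I_\gamma$ cover $W$, and any two of them meet only at $o$.

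The arcs need not depend on $\gamma$ in any continuous or measurable way.

**Lemma 3.2.** *Suppose that $W$ has an arc decomposition indexed by $\Gamma$. Let $L$ be the Stone–Čech compactification of $W$, and let $A=P(L)$ and $Y=c(\Gamma)$. Then there is an admissible pair $(A,F)$ with $V_{\varepsilon\text{-}W}(A,F)=V_\varepsilon(A,F)=W$.*

**Proof.** Rescale $h$ so that $h\le1/2$, and extend it continuously to $L$. Its only zero is $o$. Indeed, given $\omega\neq o$, choose a closed neighborhood $U$ of $o$ that omits $\omega$. By (a), $h$ has a positive lower bound on $W\setminus U$, and $\omega$ lies in the closure of this set.

Define
$$m(p)=\int h\,dp,\qquad \sigma(p)=\int h^2\,dp,\qquad u_\gamma(p)=\int_{I_\gamma}h\,dp .$$
By (c),
$$u_\gamma(p)\ge0,\qquad \sum_\gamma u_\gamma(p)\le m(p).\tag{3.1}$$
Hence $u(p)=(u_\gamma(p))_\gamma$ belongs to $E=\ell^2(\Gamma)$. Put $a(p)=m(p)e-2u(p)$. The maps $a,u,\sigma$ are bounded and affine. We verify the conditions of Lemma 3.1.

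(i) The functions $m$ and $\sigma$ are continuous. Each $u_\gamma$ is upper semicontinuous, because $I_\gamma$ is compact and $h\ge0$. Now
$$f(K(p,q))=f(a(q))-m(p)-\sigma(p)+\sum_\gamma\big(2f_\gamma+u_\gamma(q)\big)u_\gamma(p).$$
The coefficients are nonnegative and summable. So the series converges uniformly in $p$, and its sum is upper semicontinuous.

(ii) By (3.1) and the Cauchy–Schwarz inequality,
$$\|u(p)\|^2\le\Big(\sum_\gamma u_\gamma(p)\Big)^2\le m(p)^2\le\sigma(p).$$
Suppose that equality holds throughout. Then $h$ equals a constant $t$ almost everywhere for $p$. If $t=0$, then $p=o$. If $t>0$, then $u_\gamma(p)=t$ for one $\gamma$. In that case $p(I_\gamma)=1$, and $p$ is the point of $I_\gamma$ at which $h=t$. Conversely, $u(w)=h(w)\mathbf 1_\gamma$ for $w\in I_\gamma$. Hence $r=0$ on $W$, and $u$ is injective there.

(iii) Since $u(p)\ge0$, it suffices to find $b\in W$ with $a(b)\le a(q)$ and $u(b)\le u(q)$ coordinatewise. If $2u_\gamma(q)\le m(q)$ for all $\gamma$, take $b=o$. Otherwise, choose $\gamma$ with $s=2u_\gamma(q)-m(q)>0$. Then $s\le u_\gamma(q)\le l_\gamma$. Let $b$ be the point of $I_\gamma$ with $h(b)=s$. We have $u(b)\le u(q)$ and $a_\gamma(b)=-s=a_\gamma(q)$. For $k\ne\gamma$, including $k=\infty$, (3.1) gives
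$$a_k(q)\ge m(q)-2\big(m(q)-u_\gamma(q)\big)=s=a_k(b).$$

(iv) Let $w\in I_\gamma$ and $t=h(w)$. Then $a_\gamma(w)=-t$, and $a_k(w)=t$ for $k\neq\gamma$. For every $k\ne\gamma$, we therefore have
$$\frac{1+t}2K_\gamma(w,q)+\frac{1-t}2K_k(w,q)=m(q)-u_\gamma(q)-(1-t)u_k(q)\ge0 .$$
Both weights on the left are positive. Hence $K(w,q)\le0$ implies $K(w,q)=0$. □

**Remark 3.1.** The point $b$ in step (iii) is given by the known barycenter formula for a metric star; see Sturm [9] for barycenters in such spaces. Lemma 3.2 allows the star to carry a much coarser topology than its metric one.

## 4 Realization of the solution sets

We begin with the converse of [5, Theorem 5.2].

**Theorem 4.1.** *For a topological space $Z$, the following are equivalent.*

*(i) $Z$ is nonempty, Tychonoff and path connected.*

*(ii) There are $X,Y,C,e$ and an admissible pair $(A,F)$ such that $Z$ is homeomorphic to a strong deformation retract of $V_{\varepsilon\text{-}W}(A,F)$.*

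*In (ii), one can arrange that $X$ is locally convex, $Y=c(\Gamma)$ for some set $\Gamma$, and $V_\varepsilon(A,F)=V_{\varepsilon\text{-}W}(A,F)$.*

**Proof.** Subspaces of Hausdorff topological vector spaces are Tychonoff, and retracts of path connected spaces are path connected. Hence (ii) implies (i) by Lemma 2.1.

Assume (i), and fix $z_0\in Z$. Let $\kappa=\max\{|Z|,\mathfrak c\}$, where $\mathfrak c=|\mathbb R|$. Let $N$ be the normed space of finitely supported vectors in $\ell^2(\kappa)$, so that $|N|=\kappa$. In $Z\times[0,2]\times N$, put $o=(z_0,0,0)$ and
$$W=\{o\}\cup\{(z,t,v): \|v\|<t,\ \text{ and } z=z_0\text{ if }t\le1\}.$$
This is a Tychonoff space of cardinality $\kappa$. The maps
$$(z,t,v)\mapsto\big(z,\ (1-\lambda)t+2\lambda,\ (1-\lambda)v\big),\qquad0\le\lambda\le1,$$
form a strong deformation retraction of $W$ onto $Z\times\{2\}\times\{0\}$. By Lemma 3.2, it remains to find an arc decomposition of $W$.

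The function $h(z,t,v)=t$ satisfies (a). Enumerate $W\setminus\{o\}$ as $\{w_\alpha:\alpha<\kappa\}$. We choose the arcs by transfinite recursion, at most one at each stage, so that each uses only finitely many coordinates of $N$.

At stage $\alpha$, do nothing if $w_\alpha=(z,l,v)$ lies on an earlier arc. Otherwise, note that $v$ and the earlier arcs together use fewer than $\kappa$ coordinates, and choose an unused coordinate $\beta$. Choose a path $\zeta:[0,l]\to Z$ that equals $z_0$ on $[0,\min\{1,l\}]$ and ends at $z$. Choose $\delta>0$ with $\|v\|/l+\delta l<1$. Define
$$I_\alpha=\Big\{\Big(\zeta(t),\ t,\ \frac tl\,v+\delta t(l-t)\mathbf 1_\beta\Big):0\le t\le l\Big\}.$$
This arc lies in $W$, joins $o$ to $w_\alpha$, and satisfies (b). For $0<t<l$ its $\beta$-coordinate is nonzero, so it meets the earlier arcs only at $o$. When the recursion ends, the arcs cover $W$. Thus (c) holds. □

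**Remark 4.1.** Theorem 4.1 applies to every nonempty connected CW complex. In particular, every group is the fundamental group of a solution set covered by [5, Theorem 5.2].

Next we prescribe the solution set up to homeomorphism. The recursion in the proof adapts the argument by which Conway and Croft [10] partition $\mathbb R^3$ into circles.

**Theorem 4.2.** *Let $M$ be a compact connected topological manifold without boundary, of dimension $n\ge3$. There is an admissible pair $(A,F)$, with $X=\ell^2$ in its norm topology and $Y=c(\Gamma)$ for some $\Gamma$, such that $V_{\varepsilon\text{-}W}(A,F)=V_\varepsilon(A,F)$ is homeomorphic to $M$.*

**Proof.** Let $D$ be the closed unit ball of $\mathbb R^n$. By Brown's mapping theorem [11], there is a continuous surjection $\phi:D\to M$ that is injective on $\operatorname{int}D$ and satisfies $\phi(\operatorname{int}D)\cap\phi(\partial D)=\varnothing$. The formula $h(\phi(v))=\|v\|$ therefore defines a function on $M$, which is continuous because $\phi$ is a quotient map. By compactness, it satisfies (a) with $o=\phi(0)$.

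Choose $G\subset D$ that is mapped bijectively onto $M$. Then $G\supset\operatorname{int}D$. Enumerate $G\setminus\{0\}$ as $\{v_\alpha:\alpha<\mathfrak c\}$. We cover $G$ recursively by circular arcs that start at $0$ and are otherwise disjoint, adding at most one at each stage.

Suppose that $v_\alpha$ is not yet covered. Since $n\ge3$, there are $\mathfrak c$ two-dimensional planes through $0$ and $v_\alpha$. Each earlier arc lies in only one plane, so one of these planes, say $\Pi$, contains no earlier arc. Each earlier arc then meets $\Pi$ in at most two points, and so fewer than $\mathfrak c$ points of $\Pi$ are covered.

In $\Pi$ there are $\mathfrak c$ circular arcs from $0$ to $v_\alpha$ that are shorter than a semicircle. Any two meet only at their endpoints. We can thus add one that meets the earlier arcs only at $0$. The norm increases strictly along it, so it lies in $\operatorname{int}D\cup\{v_\alpha\}\subset G$.

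The images of the chosen arcs under $\phi$ satisfy (b) and (c). Lemma 3.2 applies with $L=M$, and $P(M)$ embeds in $\ell^2$ as in Section 2. □

In Theorems 4.1 and 4.2 the set $\Gamma$ is uncountable, so $Y$ is nonseparable and has no strictly positive functional. The next theorem uses one fixed cone with neither of these features. Recall that a Peano continuum is a nonempty compact, connected, locally connected metric space.

**Theorem 4.3.** *Let $X=\ell^2$ and $Y=\mathbb R\times\ell^2$ carry their norm topologies, and let*
$$C=\{(s,v):s\ge\|v\|\},\qquad e=(1,0).$$
*For every Peano continuum $Z$, there is an admissible pair $(A,F)$ such that $V_{\varepsilon\text{-}W}(A,F)=V_\varepsilon(A,F)$ is homotopy equivalent to $Z$.*

**Proof.** Let $B$ be the closed unit ball of $\ell^2$ with the weak topology, which is compact and metrizable. The elements of $C'$ are $f_\mu(s,v)=s+\langle\mu,v\rangle$ with $\mu\in B$, and $f_\mu$ is strictly positive when $\|\mu\|<1$.

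By the Hahn–Mazurkiewicz theorem [12], there is a continuous surjection $\pi:[0,1]\to Z$. Define the following subsets of $B\times Z$:
$$L=\{(x,\pi(s)):\|x\|^2\le s\le1\},\qquad W=\{(x,\pi(\|x\|^2)):x\in B\}.$$
On $L$, put
$$\rho(x,z)=\min\{s\in[\|x\|^2,1]:\pi(s)=z\}.$$
For $c\le1$, the set $\{\rho\le c\}$ is a continuous image of the compact set $\{(x,s):\|x\|^2\le s\le c\}$. Hence $L$ is compact and $\rho$ is lower semicontinuous. Also $\rho(x,z)\ge\|x\|^2$, with equality exactly on $W$.

We first show that $W$ is a solution set. On $A=P(L)$, which embeds in $\ell^2$, define
$$u(p)=\int x\,dp\in B,\qquad\sigma(p)=\int\rho\,dp,\qquad a(p)=(0,-2u(p)),$$
where the first integral is taken in the weak sense. Condition (i) of Lemma 3.1 holds because $u$ is weakly continuous and $\sigma$ is lower semicontinuous. Condition (ii) follows from
$$r(p)=\int\big(\rho(x,z)-\|x\|^2\big)\,dp+\int\|x-u(p)\|^2\,dp .$$
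Since $K(p,q)$ depends on $q$ only through $u(q)$, condition (iii) holds with $b(q)=(u(q),\pi(\|u(q)\|^2))$. Finally, $f_{x/2}(K(w,q))=0$ for $w=(x,z)\in W$ and all $q$, which gives (iv). So Lemma 3.1 applies.

We next show that the projection $P:W\to Z$ is a homotopy equivalence. For a sequence $0=c_0\le c_1\le\cdots\le1$, put
$$\Xi(c)=\big(\sqrt{c_n-c_{n-1}}\,\big)_{n\ge1}\in B .$$
Then $\|\Xi(c)\|^2=\lim c_n$, and $\Xi$ is continuous from the product topology to the weak topology. The continuous functions
$$\tau_n(z)=\min_{0\le s\le1}\big(s+n\operatorname{dist}(\pi(s),z)\big),\qquad n\ge0,$$
increase from $\tau_0=0$ to $\tau(z)=\min\pi^{-1}(z)$. Hence $j(z)=\big(\Xi((\tau_n(z))_n),z\big)$ defines a continuous map $j:Z\to W$ with $P\circ j=\mathrm{id}_Z$.

For $w=(x,z)\in W$ and $t\in[0,1]$, put
$$c_n(w,t)=\max\Big\{\tau_n(z),\ \min\{1,nt\}\sum_{i=1}^nx_i^2\Big\}.$$
These functions are continuous in $(w,t)$ and nondecreasing in $n$. Since $\tau(z)\le\|x\|^2$, their limit is $\|x\|^2$ for $t>0$ and $\tau(z)$ for $t=0$. In both cases $\pi$ maps the limit to $z$. Therefore $(\Xi(c(w,t)),z)$ is a homotopy in $W$ from $j\circ P$ to a map $w\mapsto(\eta(w),z)$ with $\|\eta(w)\|=\|x\|$.

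It remains to deform $x$ to $\eta(w)$ without changing the norm. Identify $\ell^2$ isometrically with $L^2(0,1)$. For $t\in[1/2,1]$, let $U_t$ and $U'_t$ be the linear isometries that rescale functions onto $(0,t)$ and $(1-t,1)$ respectively, with $U_1=U_1'=\mathrm{id}$. For example, $(U_tx)(s)=t^{-1/2}x(s/t)$ for $s<t$, and $(U_tx)(s)=0$ otherwise. Their adjoints are strongly continuous in $t$. So $U_tx$ and $U'_tx$ are jointly continuous in $(t,x)$ as maps into $B$.

The ranges of $U_{1/2}$ and $U'_{1/2}$ are orthogonal. Move from $x$ to $U_{1/2}x$ along $U_tx$, then follow
$$\cos\theta\;U_{1/2}x+\sin\theta\;U'_{1/2}\eta(w)$$
through a right angle, and finally move to $\eta(w)$ along $U'_t\eta(w)$. The norm equals $\|x\|$ throughout, so with $z$ fixed this homotopy stays in $W$. Thus $j\circ P$ is homotopic to $\mathrm{id}_W$. □

The same sets arise in convex vector optimization.

**Corollary 4.1.** *Let $X,Y,C$ and $Z$ be as in Theorem 4.3. There are a compact convex set $A\subset X$ and a bounded map $g:A\to Y$ such that:*

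*(i) $tg(p)+(1-t)g(q)-g(tp+(1-t)q)\in\operatorname{int}C$ for $p\ne q$ and $0<t<1$;*

*(ii) $f\circ g$ is lower semicontinuous for every $f\in C'$;*

*(iii) the efficient and weakly efficient solution sets for minimizing $g$ on $A$ coincide and are homotopy equivalent to $Z$.*

**Proof.** Keep the notation of the preceding proof. Let $\chi:A\to[0,1]$ be continuous and strictly convex, for instance the squared norm in the embedding of Section 2. Put
$$\psi=\frac12\|u\|^2+\sum_{n\ge1}2^{-n-1}\max\Big\{\|u\|^2,\ \sigma+\frac{\chi-1}n\Big\},\qquad g=\Big(\frac\psi2,\,-2u\Big).$$
The function $\psi$ is bounded, convex and lower semicontinuous. It satisfies $\psi\ge\|u\|^2$, with equality exactly on $W$.

Suppose that $\psi$ is affine on a nondegenerate segment. Then every summand is affine there, so $u$ is constant on the segment. Thus $r$ is affine on it and vanishes at no more than one point. Consequently $r>1/n$ on a nondegenerate subsegment for some $n$. There the $n$th maximum equals the strictly convex function $\sigma+(\chi-1)/n$, a contradiction. So $\psi$ is strictly convex, and (i) and (ii) follow.

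If $p\notin W$, then $g(b(p))-g(p)\in-\operatorname{int}C$. If $w=(x,z)\in W$, then
$$f_{x/2}\big(g(q)-g(w)\big)\ge\tfrac12\|u(q)-x\|^2\ge0\quad\text{for all }q\in A.$$
Since $f_{x/2}$ is strictly positive, $w$ is efficient. Both solution sets are therefore $W$. □

**Remark 4.2.** By Corollary 4.1, the cone-continuity assumed in the contractibility theorem [8, Theorem 3.1] cannot be weakened to lower semicontinuity of all positive linear scalarizations. This is so even for bounded, single-valued, strictly cone-convex maps in Hilbert spaces.

## 5 Restrictions on the solution sets

We first show that the deformation retract in Theorem 4.1 cannot always be the whole solution set.

**Theorem 5.1.** *If $(A,F)$ is admissible, then $V_{\varepsilon\text{-}W}(A,F)$ is not homeomorphic to a circle.*

**Proof.** Suppose that it is, and identify it with $\mathbb R/\mathbb Z$. In the strong topology, $C'$ is a convex subset of a locally convex space. So the map $H$ of Lemma 2.1 has a strongly continuous lift $\theta:C'\to\mathbb R$.

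The fibers of $H$ are convex, so $\theta$ is constant on each of them. Hence $\theta$ and $H$ have the same nonempty fibers, and the interval $\theta(C')$ maps bijectively onto $\mathbb R/\mathbb Z$. After a translation and possibly a reflection, $\theta(C')=[0,1)$.

For $0\le s<1$, we claim that $\{\theta\ge s\}$ is weak\* closed. Otherwise there is a net $f_\alpha\to f$ in the weak\* topology with $\theta(f_\alpha)\ge s>\theta(f)$. Choose $g_\alpha$ on the segment $[f,f_\alpha]$ with $\theta(g_\alpha)=s$. Then $g_\alpha\to f$ in the weak\* topology. The fiber $\theta^{-1}(s)$ is weak\* closed, so $\theta(f)=s$, a contradiction.

By weak\* compactness, the nested nonempty sets $\{\theta\ge s\}$, $s<1$, have a common point. At that point $\theta\ge1$, which is impossible. □

**Remark 5.1.** Theorems 4.2 and 5.1 determine which closed connected manifolds are solution sets in every positive dimension except two. We do not settle the case of surfaces.

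Next we show that neither space in Theorem 4.3 can be finite dimensional. The last part of the proof uses approximate selections in the manner of Cellina [13].

**Theorem 5.2.** *Let $(A,F)$ be admissible. Suppose either that $A$ is finite dimensional, or that $A$ is metrizable and $Y$ is finite dimensional. Then $V=V_{\varepsilon\text{-}W}(A,F)$ is compact and contractible.*

**Proof.** We first prove that $H$ is weak\* continuous. If $\dim Y<\infty$, this is Lemma 2.1.

Let $A$ be finite dimensional. Since $A$ is compact, it suffices to show that the graph of $H$ is closed. Let $f_\alpha\to f$ in the weak\* topology, and let $x_\alpha=H(f_\alpha)\to x$. By (A4), there is $R$ with $-Re\le F\le Re$. Fix a relative interior point $c$ of $A$ and $t\in(0,1)$. Eventually $c_\alpha=c+\frac{1-t}t(x-x_\alpha)$ belongs to $A$, and
$$x^t:=(1-t)x+tc=(1-t)x_\alpha+tc_\alpha .$$
Concavity gives $f_\alpha(F(x^t,y))\ge-tR$ for each $y\in A$, and so $f(F(x^t,y))\ge-tR$. Letting $t\to0$ and using (A3), we obtain $f(F(x,y))\ge0$. Hence $x=H(f)$.

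In both cases, $V=H(C')$ is therefore compact and metrizable. Fix a metric on $V$, with open balls $B(x,\delta)$, and give $C'$ the weak\* topology.

Let $\eta>0$. Each compact convex fiber $H^{-1}(x)$ has a convex open neighborhood $N_x$ in $C'$ with $H(N_x)\subset B(x,\eta)$. The open sets $V\setminus H(C'\setminus N_x)$ cover $V$. Let $\delta$ be a Lebesgue number of this cover. Then, for $D\subset V$,
$$\operatorname{diam}D<\delta\quad\Longrightarrow\quad\operatorname{diam}H\big(\operatorname{conv}H^{-1}(D)\big)\le2\eta.\tag{5.1}$$

For $n\ge1$, take a finite partition of unity $(\varphi_i)$ subordinate to balls $B(x_i,1/n)$. Choose $f_i\in H^{-1}(x_i)$ and put $s_n=\sum_i\varphi_if_i:V\to C'$. Let $s_0$ be constant, and define $s_t$ for real $t\ge0$ by linear interpolation. For $t\ge n\ge1$,
$$s_t(x)\in\operatorname{conv}H^{-1}(B(x,1/n)).$$
By (5.1), $H\circ s_t$ tends uniformly to the identity as $t\to\infty$. Since $H\circ s_0$ is constant, $V$ is contractible. □

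Finally, [5, Theorem 5.3] states that $V_\varepsilon(A,F)$ is connected for every admissible pair. Its proof selects a strictly positive functional, although the existence of one is not among the stated assumptions. With that assumption added the theorem holds, and Theorem 4.3 shows that its conclusion cannot be improved to simple connectedness. Without it, the statement fails.

**Example 5.1.** Let $\Gamma$ be uncountable, $\varepsilon=0$, $Y=c(\Gamma)$, and let $X=\ell^2(\Gamma)$ carry the weak topology. Put
$$A=\Big\{x\ge0:\sum_\gamma x_\gamma\le2,\ \ x_\beta+x_\gamma\le\tfrac12\text{ for }\beta\ne\gamma\Big\},$$
$$F(x,y)=\langle x,y-x\rangle e-(y-x).$$
The set $A$ is weakly compact and convex. The map $F$ is bounded, concave in $x$ and affine in $y$, and $F(x,y)+F(y,x)=-\|x-y\|^2e$. For $f\in C'$ we have $f(F(x,y))=\langle x-\mu,y-x\rangle$ with $\mu=(f_\gamma)_{\gamma\in\Gamma}$. Hence $(A,F)$ is admissible, and $x=H(f)$ is the point of $A$ nearest to $\mu$.

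The point $\min\{x,\mu\}$ lies in $A$ and is no farther from $\mu$ than $x$ is. So $x\le\mu$, and $\sum_\gamma x_\gamma\le1$. If all $x_\gamma<1/2$, choose $\beta$ with $x_\beta=0$. For small $\delta>0$, the point $y=x+\delta\mathbf 1_\beta$ lies in $A$, and $F(x,y)=-\delta\mathbf 1_\beta$. Thus $x$ is not efficient.

The remaining candidates are the points $x=\frac12\mathbf 1_\gamma$. For these, and for all $\beta\in\Gamma\setminus\{\gamma\}$ and $y\in A$,
$$\tfrac34F_\gamma(x,y)+\tfrac14F_\beta(x,y)=\tfrac14\big(\tfrac12-y_\gamma-y_\beta\big)\ge0 .$$
Hence $F(x,y)\le0$ forces $F(x,y)=0$. Therefore $V_0(A,F)=\{\frac12\mathbf 1_\gamma:\gamma\in\Gamma\}$, which is an uncountable discrete space.
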